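# Algorithmic Limits of Bayesian Affine Rank Minimization on Tall Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A low-rank matrix is determined by about as many generic linear measurements as it has degrees of freedom. The BARM algorithm of Xin and Wipf was observed to reach this limit on square matrices. We prove that on tall matrices it falls far short. We study the noiseless iteration for an $n\times m$ matrix of rank $\rho m$ with equal nonzero singular values, given $\delta nm$ Gaussian measurements, as $m$ and $n/m$ tend to infinity. Above an explicit curve $\rho_B(\delta)$, the limiting error after any fixed number of iterations exceeds a positive constant independent of that number. This holds for the basic and the symmetrized algorithm, at every initial scale, and for a family of oracle warm starts. Below the curve, the limiting error from a suitable warm start decays geometrically, so the curve is exact for this family of starts. In this sense BARM needs $6+4\sqrt2\approx11.66$ times the degrees of freedom as $\rho\to0$, never succeeds when $\rho>2/27$, and fails at each $\rho$ once $\delta$ is too close to one. Above the curve we also show that the basic algorithm fails permanently if $\rho+\delta>1$ or if it is started close to the target.

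## I. Introduction

Many estimation tasks ask for the simplest matrix consistent with linear data. They lead to the problem

$$\min_X\ \operatorname{rank}[X]\quad\text{s.t.}\quad b=\mathcal A(X),\tag{1}$$

where $X\in\mathbb R^{n\times m}$ and $\mathcal A$ is a linear map into $\mathbb R^p$. Matrices of rank $r$ have $r(n+m-r)$ degrees of freedom, so no method can recover them from fewer measurements.

Xin and Wipf [1] approach (1) by placing a Gaussian prior on the columns of $X$ and learning its covariance with an EM-type iteration, called Bayesian Affine Rank Minimization (BARM). In their experiments on square matrices, a symmetrized version of BARM succeeds essentially down to the degrees of freedom, well past the point where the nuclear norm fails. Their recovery theory concerns minima of the cost function. It leaves open how far this behavior of the iteration extends.

Section II reviews earlier work, and Section III fixes the model and the update rules. Section IV states our results on tall matrices, and Section V examines what symmetrization changes. All proofs are in the Appendix.

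The contributions are listed below. They concern the noiseless iteration, Gaussian measurements, equal nonzero singular values, and the limit $m,n/m\to\infty$ with $r/m\to\rho$ and $p/(nm)\to\delta$.

- We reduce any fixed number of BARM iterations to a deterministic recursion. Its error stays away from zero whenever $\rho$ exceeds
$$\rho_B(\delta)=\frac{1-\sqrt{1-\delta}}{\Big(1+\sqrt{1+1/\sqrt{1-\delta}}\Big)^2}.\tag{2}$$
The numerator is the corresponding threshold for the nuclear norm, and the denominator always exceeds $5.8$.
- The bound covers the standard start at every scale, as well as a family of arbitrarily accurate warm starts. For this family it cannot be improved.
- When $\rho>\rho_B(\delta)$ and either $\rho+\delta>1$ or the start is close to the target, more iterations do not help the basic algorithm. It converges to a wrong matrix of almost full rank. The symmetrized algorithm stalls for at least of order $\sqrt{n/m}$ iterations.

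## II. Related Work

### A. Reweighted Non-Convex Methods

BARM resembles iteratively reweighted least squares (IRLS) [2], with a posterior covariance in place of the smoothing parameter. Krämer [3] gives a small example in which IRLS converges to an undesirable limit because the smoothing decays too quickly. This is the closest precedent we know for the mechanism studied here. In BARM, however, the rate of decay is not the user's choice. It is set by the data, and it interacts with the estimate.

Kümmerle and Sigl [4] explain why one-sided weights do not give superlinear convergence, and they introduce harmonic-mean weights that do. Convergence rates for nuclear norm IRLS under different weights are studied in [5]. These works do not locate a phase boundary for BARM.

### B. Bayesian Methods

The main theorem of [1] excludes spurious local minima for rank-one problems with block-diagonal measurements. It describes the cost rather than the trajectory. EM is known to become inefficient in linear models as the noise vanishes [6]. We identify where, for BARM on tall matrices, this inefficiency prevents recovery. We know of no earlier lower bound for BARM on random instances beyond the count of degrees of freedom.

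### C. Analytical Considerations

The Gaussian phase transition of the nuclear norm is well understood [7], [8], [9]. In our limit it lies at

$$\delta=\min_{a\ge0}\{\rho(1+a^2)+(1-\rho)(1-a)_+^2\}=\rho(2-\rho),$$

that is, at $\rho=1-\sqrt{1-\delta}$. We use this only for comparison.

As in the analysis of approximate message passing [10], we first send the dimensions to infinity and then the number of iterations. We borrow the conditioning technique of [10], [11]. Our model for a pair of projections is a limiting form of the bidiagonal model of Edelman and Sutton [12].

## III. Problem Setting

### A. Basic Model

Throughout the paper,

$$m\to\infty,\quad \frac nm\to\infty,\quad \frac rm\to\rho,\quad \frac p{nm}\to\delta,\qquad 0<\rho<\delta<1,\qquad \tau:=1-\delta.\tag{3}$$

The degrees-of-freedom limit is therefore $\rho=\delta$. The target $X_\star$ is deterministic, and its $r$ nonzero singular values equal one. Any other common value can be absorbed into the initial scale below.

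The matrix $A$ of $\mathcal A$ has iid Gaussian entries, and $b=\mathcal A(X_\star)$. Let $P$ project onto the row space of $A$, and let $Q=I-P$. Only $P$ will matter, so the correlated ensemble of [1] is covered as well.

We write $\langle X,Y\rangle=\operatorname{tr}[X^\top Y]/m$ and $|X|^2=\langle X,X\rangle$, and $\|\cdot\|$ denotes the spectral norm. An $n\times n$ matrix acts on $\mathbb R^{n\times m}$ from the left, and an $m\times m$ matrix from the right. In particular $\Pi$, the $m\times m$ projector onto the row space of $X_\star$, is such an operator. Put $\Pi^\perp=I-\Pi$.

### B. Update Rules

We set the noise parameter $\lambda$ of [1] to zero. For a positive definite prior covariance $\Omega$ on $\mathbb R^{n\times m}$, the posterior mean and covariance are

$$\mathcal X(\Omega)=\arg\min_{PX=PX_\star}\langle X,\Omega^{-1}X\rangle,\qquad \mathcal G(\Omega)=\Omega-\Omega A^\top(A\Omega A^\top)^{-1}A\Omega=(Q\Omega^{-1}Q)^\dagger .$$

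Given an operator on $\mathbb R^{n\times m}$, let $\mathcal T_c$ average its $m$ diagonal $n\times n$ blocks, one for each column. Let $\mathcal T_r$ average its $n$ diagonal $m\times m$ blocks, one for each row. After multiplying the covariances of [1] by $m$, the updates are

$$X_t=\mathcal X(\Psi_t+\Phi_t),\qquad \Psi_{t+1}=X_tX_t^\top+\mathcal T_c\mathcal G(\Psi_t).\tag{4}$$

*Basic* BARM has $\Phi_t=0$, and we then put $\vartheta=1$. *Symmetrized* BARM has $\vartheta=2$ and

$$\Phi_{t+1}=\tfrac mnX_t^\top X_t+\mathcal T_r\mathcal G(\Phi_t).\tag{5}$$

These are the rules in the appendix of [1], with the summation ranges that $n\ne m$ requires.

For fixed $\gamma>0$ and a fixed integer $j\ge0$, the *start* $(\gamma,j)$ is

$$\Psi_0=\gamma I+X_{-1}X_{-1}^\top,\qquad \Phi_0=(\vartheta-1)\gamma I,\qquad X_{-1}=X_\star-(\Pi Q)^jX_\star .$$

When $j=0$ this is the initialization of [1], at an arbitrary scale. When $j\ge1$, an oracle that knows the true row space first performs $j$ alternating projections. Their output approaches $X_\star$ geometrically in $j$.

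## IV. Limits of BARM

### A. Reduction to a Deterministic Recursion

Let $\mathcal H$ be a real Hilbert space with orthonormal basis $u_0,u_1,u_1',u_2,u_2',\dots$ and norm $|\cdot|$. Set $v_0=u_0$ and, for $i\ge0$,

$$w_i=\sqrt\rho\,u_{i+1}+\sqrt{1-\rho}\,u_{i+1}',\qquad v_{i+1}=\sqrt{1-\rho}\,u_{i+1}-\sqrt\rho\,u_{i+1}',$$
$$p_i=\sqrt\delta\,v_i+\sqrt\tau\,w_i,\qquad q_i=\sqrt\tau\,v_i-\sqrt\delta\,w_i .$$

On $\mathcal H$, let $\Pi$, $P$ and $Q=I-P$ project onto the closed spans of the $u_i$, the $p_i$ and the $q_i$. Define

$$x_\star=\sqrt\rho\,u_0,\quad \gamma_t=\gamma\tau^t,\quad h(s)=\frac{\tau s}{1+\delta s},\quad [x]=\frac{\Pi x(\Pi x)^\top}{\rho}+\frac{\Pi^\perp x(\Pi^\perp x)^\top}{1-\rho}.$$

Starting from $R_{-1}=0$ and $x_{-1}=x_\star-(\Pi Q)^jx_\star$, let

$$R_{t+1}=\frac{[x_t]}{\gamma_{t+1}}+h(R_t),\qquad x_{t+1}=\arg\min_{Px=Px_\star}\langle x,(\vartheta+R_{t+1})^{-1}x\rangle .\tag{6}$$

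**Lemma 1.** *In the setting of Section III, fix either version of BARM, a start $(\gamma,j)$ and $t\ge0$. Then $\|X_t-X_\star\|_F/\|X_\star\|_F$ converges in probability to $\mathrm{REL}_t:=|x_t-x_\star|/\sqrt\rho$.*

### B. The Phase Boundary

**Theorem 1.** *In the setting of Section III, the following hold for both versions of BARM.*

*(a) If $\rho>\rho_B(\delta)$, then $\inf_t\mathrm{REL}_t>0$ for every start $(\gamma,j)$.*

*(b) If $\rho<\rho_B(\delta)$, then $\mathrm{REL}_t=O(\tau^{t/2})$ for all sufficiently small $\gamma$ and all $j\ge j_0(\gamma)$.*

***Remarks:*** As $\delta\to0$ we have $\rho_B(\delta)\sim\delta/(6+4\sqrt2)$. At small rank fractions BARM thus needs about $11.66$ times the degrees of freedom, where the nuclear norm needs twice. The maximum of $\rho_B$ is $2/27$, attained at $\delta=8/9$. Moreover $\rho_B(\delta)\to0$ as $\delta\to1$, so additional measurements can turn success into failure. Table I gives some values.

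**Table I.** Thresholds for the rank fraction, evaluated from the formulas.

| $\delta$ (degrees-of-freedom limit) | 0.19 | 0.36 | 0.64 | 8/9 | 0.99 | 0.9999 |
|---|---|---|---|---|---|---|
| Nuclear norm | 0.100 | 0.200 | 0.400 | 0.667 | 0.900 | 0.990 |
| $\rho_B(\delta)$ | 0.017 | 0.032 | 0.058 | 0.074 | 0.048 | 0.008 |

Part (b) uses a warm start. We do not prove that the standard start succeeds everywhere below the curve.

### C. Origin of the Boundary

The following description is informal. Near $X_\star$, an iteration roughly multiplies the error by $Q\Pi Q$, whose continuous spectrum ends at

$$\mu_+=\big(\sqrt{\tau(1-\rho)}+\sqrt{\delta\rho}\big)^2 .$$

Meanwhile the prior variance outside the current column space is multiplied by $\tau$, whether or not the estimate is correct. The distance that the estimate can still travel therefore shrinks by $\sqrt\tau$ per iteration. If $\mu_+>\sqrt\tau$, it shrinks faster than the error.

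To evaluate this condition, write $\delta=\sin^2\theta$ and $\rho=\sin^2\theta'$ with $0<\theta'<\theta<\pi/2$. Then $\mu_+=\cos^2(\theta-\theta')$, which exceeds $\sqrt\tau=\cos\theta$ exactly when $\theta'>\theta-\arccos\sqrt{\cos\theta}$. The squared sine of this last angle is (2), and the angle is largest at $\cos\theta=1/3$. Hence

$$\mu_+-\sqrt\tau\ \text{ has the sign of }\ \rho-\rho_B(\delta).\tag{7}$$

Linearization alone does not prove Theorem 1. A persistent error is fed back into $\Psi_t$ and changes the iteration at leading order. The main work is to show that this feedback cannot rescue the algorithm.

### D. Convergence

Theorem 1 concerns a bounded number of iterations. In the following cases the failure persists for all time.

**Theorem 2.** *In the setting of Section III, let $\rho>\rho_B(\delta)$. There is $\varepsilon_0=\varepsilon_0(\rho,\delta)>0$ with the following property. Suppose that one of these conditions holds:*

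1. *$\rho+\delta>1$;*
2. *$\mathrm{REL}_t\le\varepsilon_0$ and $\gamma_t\le\varepsilon_0$ for some $t$;*
3. *$j=0$ and $\gamma\le\varepsilon_0$.*

*Then for some $c>0$, with probability tending to one, every iterate of basic BARM has relative error at least $c$. Furthermore, the iterates converge to a matrix with all but $o(m)$ of its $m$ singular values at least $c$.*

***Remarks:*** Condition 2 holds at $t=0$ for small $\gamma$ and large $j$, which are the starts that succeed below the curve. Condition 1 is automatic when $\rho\ge1/2$. Outside these three cases we prove only Theorem 1(a).

## V. The Effect of Symmetrization

For basic BARM one might avoid tall matrices by transposing the problem. The symmetrized algorithm with the standard start commutes with transposition. So for that algorithm, which is the one used in the experiments of [1], Theorem 1(a) with $j=0$ applies to very wide matrices as well.

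Symmetrization leaves the boundary unchanged because the data enter (5) with the vanishing factor $m/n$. This term may eventually let the estimate move again, but not quickly.

**Theorem 3.** *Under the hypotheses of Theorem 2, applied to symmetrized BARM, there is $c>0$ such that, with probability tending to one, the relative error is at least $c$ for all $t\le c\sqrt{n/m}$.*

## VI. Conclusion

BARM needs no smoothing schedule because its posterior covariance supplies one. On tall matrices with equal nonzero singular values and Gaussian measurements, that schedule is too fast above the curve (2). The noiseless iteration then reaches neither the degrees-of-freedom limit nor the nuclear norm threshold in a bounded number of steps. Our results concern the iteration rather than the cost, and they do not contradict the experiments of [1] on square matrices. They leave open the boundary at a fixed aspect ratio.

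## Appendix

### A. Preliminaries

We use three standard results.

- If $f$ is $\ell$-Lipschitz on $SO(d)$ in the Frobenius norm, then under Haar measure $\Pr(|f-\mathbb Ef|>s)\le2e^{-cds^2/\ell^2}$ [13].
- The $n\times m$ matrices of rank at most $k$ in the Frobenius unit ball have an $s$-net of size $(C/s)^{k(n+m+1)}$ for $0<s<1$ [14].
- Klein's inequality: $\operatorname{tr}f(U)-\operatorname{tr}f(V)\ge\operatorname{tr}[f'(V)(U-V)]$ for convex differentiable $f$ and symmetric $U,V$.

On $\mathcal H$, write $\Pi'=\Pi-u_0u_0^\top$ and $e_t=x_t-x_\star$, and let $M$ be $Q\Pi Q$ restricted to $\operatorname{ran}Q$. Put $a=\sqrt{\tau(1-\rho)}$ and $a'=\sqrt{\delta\rho}$. For $i\ge1$,

$$Pu_0=\sqrt\delta\,p_0,\quad Pu_i=\sqrt{\rho\tau}\,p_{i-1}+\sqrt{\delta(1-\rho)}\,p_i,\quad \Pi q_0=\sqrt\tau\,u_0-a'u_1,\quad \Pi q_i=au_i-a'u_{i+1}.$$

We record four consequences.

**(F1)** On $\operatorname{ran}\Pi$ we have $|Pv|\ge(\sqrt{\delta(1-\rho)}-\sqrt{\rho\tau})|v|$, and the constant is positive. Hence $\|\Pi Q\Pi\|<1$. Also $|e|\le C|\Pi^\perp e|$ on $\operatorname{ran}Q$, because there $P\Pi e=-P\Pi^\perp e$.

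**(F2)** In the basis $(q_i)$, $M$ is tridiagonal with off-diagonal entries $-aa'$. Its diagonal entries after the first equal $a^2+a'^2$. Every finitely supported vector in $\operatorname{ran}Q$ is therefore $f(M)q_0$ for a unique polynomial $f$. Since $q_0$ is cyclic, its spectral measure $\nu$ is supported on the whole spectrum of $M$. This lies in $[0,1]$ and contains the essential spectrum $[(a-a')^2,\mu_+]$.

**(F3)** For $e\in\operatorname{ran}Q$,

$$|\Pi'e|\ge(a'-a)|e|,\qquad |\Pi'e|^2\le\mu_+\big(|\Pi'e|^2+|\Pi^\perp e|^2\big).$$

Indeed, if $e=\sum\xi_iq_i$ then $|\Pi'e|^2=\sum_{i\ge0}(a\xi_{i+1}-a'\xi_i)^2$, which gives the first bound. By Cauchy–Schwarz this sum is at most $(a+a')a'\xi_0^2+\mu_+\sum_{i\ge1}\xi_i^2$. The bracket in the second bound equals $\delta\xi_0^2+\sum_{i\ge1}\xi_i^2$, and $a'\le\delta(a+a')$ because $\rho<\delta$. Note that $a'>a$ exactly when $\rho+\delta>1$.

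**(F4)** For $t\ge0$, $e_t=f_t(M)q_0$ for a polynomial with $f_t(1)=-\sqrt{\rho\tau}$. In particular $e_t\ne0$.

To see this, note that optimality in (6) means $Q(\vartheta+R_t)^{-1}x_t=0$, or

$$Qx_t=QR_t(\vartheta+R_t)^{-1}x_t.\tag{8}$$

The range of $R_t$ lies in the span of the vectors $\Pi x_s,\Pi^\perp x_s$ with $s<t$. So every $x_t$ is finitely supported.

For finitely supported $x$ with $Qx=f(M)q_0$, let $\ell(x)=f(1)$. Then $\ell(\Pi Qx)=\ell(x)$. It follows that $\ell(x_{-1})=0$, and that $\ell(\Pi x)=\ell(x)$ whenever $x-x_\star\in\operatorname{ran}Q$. Since $\Pi x_{-1}=x_{-1}$, induction with (8) shows that $\ell$ vanishes on $x_t$, $\Pi x_t$ and $\Pi^\perp x_t$ for every $t$. Finally, $\ell(x_\star)=\sqrt{\rho\tau}$.

### B. Proof of Lemma 1

Assertions about random matrices hold with probability tending to one under (3). The maps $\mathcal G,\mathcal T_c,\mathcal T_r$ preserve the semidefinite order. Also $\mathcal G(gI)=gQ$ and $\mathcal G(\Omega)\preceq Q\Omega Q$.

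**Lemma 2.** *We have $\|\mathcal T_r(Q)-\tau I\|\to0$. For fixed $L,\eta>0$,*

$$\big\|\mathcal T_c\big((Q(I-K)Q)^\dagger\big)-\tau(I-\tau K)^{-1}\big\|\to0$$

*uniformly over all $n\times n$ matrices $0\preceq K\preceq I$ with $\operatorname{tr}K\le Lm$ and $\|QKQ\|\le1-\eta$.*

*Proof.* Write $Q=OQ_0O^\top$ with $O$ Haar on $SO(nm)$. For a unit vector $w\in\mathbb R^m$, the function $w^\top\mathcal T_r(Q)w$ has mean $\tau+o(1)$ and is $2/\sqrt n$-Lipschitz in $O$. Concentration and a net of size $9^m$ give the first claim.

For $u\in\mathbb R^n$, let $E_u:\mathbb R^m\to\mathbb R^{n\times m}$ be the map $w\mapsto uw^\top$. Hilbert–Schmidt norms in this proof refer to the unnormalized inner products. Fix $k$. For a unit vector $u$ and an $n\times n$ projector $W$ of rank $km$, consider

$$f(u,W)=\|W(Q-\tau)E_u\|_{HS}/\sqrt m .$$

For a fixed unit vector $Y\in\mathbb R^{nm}$, the component of $(Q-\tau)Y$ along $Y$ tends to zero. The remainder has norm at most one and a uniformly random direction in $Y^\perp$. Hence $\mathbb Ef^2\le o(1)+2km^2/(nm-1)\to0$.

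The function $f$ is $2/\sqrt m$-Lipschitz in $O$, so a deviation of size $s$ has probability at most $2e^{-cs^2nm^2}$. It is also Lipschitz in $(u,W)$ in the spectral norm, with an absolute constant. These pairs have $s$-nets of size $(C/s)^{n+kmn}$. As $m\to\infty$, a union bound gives $\sup f\to0$.

Outside its top $km$ eigenvectors, $K$ has norm at most $L/k$. Since $k$ is arbitrary, $KQE_u=\tau E_{Ku}+o(\sqrt m)$ in Hilbert–Schmidt norm, uniformly in $K$ and in $u$ of norm at most one. Iterating, and finally using a projector $W$ that fixes $u$, gives

$$u^\top\mathcal T_c\big(Q(KQ)^i\big)u=\tfrac1m\operatorname{tr}\big[E_u^\top Q(KQ)^iE_u\big]=\tau^{i+1}u^\top K^iu+o(1)$$

for each fixed $i$. Now sum the series $(Q(I-K)Q)^\dagger=\sum_{i\ge0}Q(KQ)^i$, whose terms have norm at most $(1-\eta)^i$. ∎

Let $\mathcal H_k$ be the span of the $u_i,u_i'$ with $i\le k$.

**Lemma 3.** *For each fixed $k$ there is a random linear map $J:\mathcal H_k\to\mathbb R^{n\times m}$ such that $Jx_\star=X_\star$, $J\Pi=\Pi J$,*

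$$(Jx)^\top Jx'=\frac{\langle\Pi x,\Pi x'\rangle}{\rho}\,\Pi+\frac{\langle\Pi^\perp x,\Pi^\perp x'\rangle}{1-\rho}\,\Pi^\perp,\tag{9}$$

*and $|QJx-JQx|\to0$ for $x\in\mathcal H':=\operatorname{span}\{v_i,w_i:i<k\}$.*

*Proof.* Let $V_0=X_\star/|X_\star|$. Given $V_i$, define $\delta_i$ and a unit vector $W_i\perp V_i$ by

$$PV_i=\delta_iV_i+\sqrt{\delta_i(1-\delta_i)}\,W_i .$$

Let $V_{i+1}$ be the unit vector in $\operatorname{span}\{\Pi W_i,\Pi^\perp W_i\}$ that is orthogonal to $W_i$ and has positive inner product with $\Pi W_i$.

By induction, $\mathcal K_i=\operatorname{span}\{V_l,W_l:l<i\}$ is $P$-invariant, $V_i\perp\mathcal K_i$, and $\mathcal K_i+\mathbb RV_i$ is $\Pi$-invariant. Condition on the construction up to $V_i$. By rotational invariance, $P$ restricted to $\mathcal K_i^\perp$ is a uniformly random projector of rank $p-i$. So $\delta_i\to\delta$, and $W_i$ is uniform on the unit sphere of a subspace of codimension $2i+1$.

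With auxiliary randomness, we may thus realize $W_i$ as the normalized projection of a standard Gaussian matrix $G_i$, with the $G_i$ independent. Then $|W_i-G_i/\sqrt n|\to0$.

Since $m/n\to0$, each $G_i/\sqrt n$ is within $o(1)$ in spectral norm of a matrix $O_i$ with orthonormal columns. We can choose these so that the column spaces of $X_\star,O_0,\dots,O_{k-1}$ are mutually orthogonal. Put

$$Ju_0=X_\star/\sqrt\rho,\qquad Ju_{i+1}=\Pi O_i/\sqrt\rho,\qquad Ju_{i+1}'=\Pi^\perp O_i/\sqrt{1-\rho}.$$

Then (9) holds, $Jv_i=V_i+o(1)$, and $Jw_i=W_i+o(1)$. The last assertion follows from $Pv_i=\delta v_i+\sqrt{\delta\tau}\,w_i$ and $P^2=P$. ∎

We always take $k$ large enough that the vectors under discussion lie in $\mathcal H_{k-1}\subset\mathcal H'$. By (9), $|Jx|\to|x|$ and $\|Jx\|\le C|x|$, where $C$ depends only on $\rho$.

Call $X$ *$\eta$-rigid* if $|PY|\ge\eta|Y|$ for every $Y=XB+F$ with $B\in\mathbb R^{m\times m}$ and $\operatorname{rank}F\le\eta m$. Suppose $X$ is $\eta$-rigid and $0\prec\Omega\preceq gI+\Omega'$, where $\Omega'\succeq0$ has a range $\mathcal S$ consisting of such matrices $Y$. Then $\Omega^{-1}\succeq(I-P_{\mathcal S})/g$ and $\|QP_{\mathcal S}\|^2\le1-\eta^2$, where $P_{\mathcal S}$ projects onto $\mathcal S$. Therefore

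$$Q\Omega^{-1}Q\succeq(\eta^2/g)\,Q.\tag{10}$$

**Lemma 4.** *(a) The zero matrix is $\eta$-rigid for some constant $\eta>0$.*

*(b) Suppose $Px_\infty=Px_\star$ and $\Pi'x_\infty\ne0$. There are $\eta,s_0>0$ with the following property. For each fixed finitely supported $x$ with $|x-x_\infty|\le s_0$, all $m$ singular values of $Jx$ are at least $\eta$, and every $X$ with $|X-Jx|\le s_0$ is $\eta$-rigid.*

*Proof.* Let $e=x_\infty-x_\star$. By (F1), $\Pi^\perp x_\infty\ne0$. Also

$$P(\alpha x_\infty-\alpha'\Pi^\perp e)=P(\alpha x_\star+\alpha'\Pi e),\tag{11}$$

which by (F1) vanishes only for $\alpha=\alpha'=0$. By continuity there is $\eta_0>0$ such that, for $x$ near $x_\infty$, $|Pv|\ge\eta_0|v|$ on $\mathcal V=\operatorname{span}\{\Pi x,\Pi^\perp x\}$. By (9) we may also assume $\sigma_{\min}(Jx)\ge\eta_0$.

Let $Y=(Jx)B+F$ with $|Y|=1$ and $\operatorname{rank}F\le\varepsilon m$. Changing $B$, we may assume that the two summands have orthogonal column spaces, so each has norm at most one. Split $Y=Y_1+Y_2$ with $Y_1\in\mathcal K_k$ and $Y_2\perp\mathcal K_k$.

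We have $Y_1=Jy+o(1)$, where $y\in\mathcal H'$ represents the functional $x'\mapsto\langle Y,Jx'\rangle$. By (9), the contribution of $(Jx)B$ to $y$ lies in $\mathcal V$. The contribution of $F$ has norm at most $C\sqrt\varepsilon$, since $|\langle F,Jx'\rangle|\le\sqrt\varepsilon\,|F|\,\|Jx'\|$. Hence

$$|PY_1|\ge\eta_0|Y_1|-C\sqrt\varepsilon-o(1).$$

Given the construction of $J$, the restriction of $P$ to $\mathcal K_k^\perp$ is uniformly random. The matrices $Y$ have an $\varepsilon^{1/4}$-net of size $\exp(C(m^2+\varepsilon nm)\log(1/\varepsilon))$. For one fixed $Y$, a deviation of $|PY_2|$ by $\varepsilon^{1/4}$ has probability at most $2e^{-c\sqrt\varepsilon\,nm}$. So for small $\varepsilon$, uniformly in $Y$,

$$|PY_2|\ge\sqrt\delta\,|Y_2|-C\varepsilon^{1/4}.$$

The constants do not depend on $k$, and $PY_1\perp PY_2$. We can therefore fix $\varepsilon$ so that $|PY|\ge\frac12\min(\eta_0,\sqrt\delta)$. The same argument with $x=0$ and $\mathcal V=\{0\}$ proves (a).

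Now let $|X-Jx|\le s_0$. Removing the large singular values of $X-Jx$ gives $X=X'+F'$, with $\operatorname{rank}F'\le\varepsilon m/2$ and $\|X'-Jx\|\le s_0\sqrt{2/\varepsilon}$. For small $s_0$ we have $\sigma_{\min}(X')\ge\eta_0/2$.

Any $Y=XB+F$ with $\operatorname{rank}F\le\varepsilon m/2$ can be written as $X'B'+F''$, with orthogonal column spaces and $\operatorname{rank}F''\le\varepsilon m$. Thus $Y$ differs from $(Jx)B'+F''$ by at most $(2s_0\sqrt{2/\varepsilon}/\eta_0)|Y|$. Taking $s_0$ small proves (b). ∎

We now prove Lemma 1. An operator $R$ on $\mathcal H_k$ that commutes with $\Pi$ is a sum of terms $xx'^\top$, with $x,x'$ both in $\operatorname{ran}\Pi$ or both in $\operatorname{ran}\Pi^\perp$. Define the $n\times n$ matrix $R^J$ by replacing these terms with $\rho\,Jx(Jx')^\top$ and $(1-\rho)Jx(Jx')^\top$, respectively. By (9), $R\mapsto R^J$ preserves products and transposes. Moreover $R^JJx=JRx$, $[x]^J=Jx(Jx)^\top$, and $R^J$ has rank $O(m)$.

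For symmetric matrices, write $H\approx H'$ if $H-H'$ is the sum of symmetric matrices of norm $o(1)$ and of rank $o(m)$. We show by induction on $t$ that

$$\Psi_t\approx\bar\Psi_t:=\gamma_t(I+R_t^J),\qquad \Phi_t\approx(\vartheta-1)\gamma_tI,\qquad |X_t-Jx_t|\to0.\tag{12}$$

The first two relations hold at $t=0$ by Lemma 3. Monotonicity and Lemma 2 give $\Psi_t\succeq(\gamma_t-o(1))I$, and likewise for $\Phi_t$ when $\vartheta=2$.

*The estimate.* Assume the first two relations at time $t$. Put $\Omega=\Psi_t+\Phi_t$ and $\bar\Omega=\gamma_t(\vartheta+R_t^J)$. Then $\Omega=\bar\Omega+H_1+H_2$, where $\|H_1\|=o(1)$ and the self-adjoint operator $H_2$ has its range in a subspace $\mathcal S$ of matrices of rank $o(m)$. Lemma 4(a) and (10) give $Q\Omega^{-1}Q\succeq cQ$.

The matrix $Y=\bar\Omega^{-1}Jx_t=J(\vartheta+R_t)^{-1}x_t/\gamma_t$ has bounded spectral norm, so $P_{\mathcal S}Y=o(1)$. Optimality of $x_t$ gives $QY=o(1)$. The operator $\Omega^{-1}H_2=I-\Omega^{-1}(\bar\Omega+H_1)$ is bounded, so

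$$\Omega^{-1}Jx_t=Y-\Omega^{-1}H_1Y-\Omega^{-1}H_2P_{\mathcal S}Y=Y+o(1).$$

Since $Q\Omega^{-1}X_t=0$, we get $Q\Omega^{-1}(X_t-Jx_t)=o(1)$. Also $P(X_t-Jx_t)=o(1)$. Hence $|X_t-Jx_t|\to0$, and consequently $X_tX_t^\top\approx[x_t]^J$.

*The column covariance.* As above, $Q\Psi_t^{-1}Q\succeq cQ$, so $\mathcal G(\Psi_t)$ is bounded. In the identity

$$\mathcal G(\Psi_t)-\mathcal G(\bar\Psi_t)=\mathcal G(\Psi_t)\big(\bar\Psi_t^{-1}-\Psi_t^{-1}\big)\mathcal G(\bar\Psi_t),$$

the middle factor is an operator of norm $o(1)$ plus a bounded operator of rank $o(m^2)$. The map $\mathcal T_c$ does not increase spectral norms, and it divides trace norms by at least $m$. So $\mathcal T_c$ sends the difference to a matrix of norm $o(1)$ plus one of trace norm $o(m)$, which is $\approx0$.

Lemma 2 with $K=R_t^J(I+R_t^J)^{-1}$ gives $\mathcal T_c\mathcal G(\bar\Psi_t)=\gamma_{t+1}(I+h(R_t)^J)+o(1)$. Thus $\Psi_{t+1}\approx\bar\Psi_{t+1}$.

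*The row covariance.* Let $\vartheta=2$ and $\tau_1=\|\mathcal T_r(Q)\|=\tau+o(1)$. For an $m\times m$ matrix $E\succeq0$ we have $\operatorname{tr}\mathcal T_r(QEQ)=\operatorname{tr}[E\,\mathcal T_r(Q)]\le\tau_1\operatorname{tr}E$. From $\mathcal G(\Omega)\preceq Q\Omega Q$ we obtain, for all $s\ge0$,

$$\Phi_s\preceq\gamma\tau_1^sI+E_s,\qquad E_0=0,\quad E_s\succeq0,\quad \operatorname{tr}E_{s+1}\le\tau_1\operatorname{tr}E_s+\frac{m^2}n|X_s|^2.\tag{13}$$

So $\operatorname{tr}E_{t+1}=o(m)$. With the lower bound on $\Phi_{t+1}$, this gives $\Phi_{t+1}\approx\gamma_{t+1}I$. The induction is complete, and (12) implies Lemma 1. ∎

### C. Proof of Theorem 1

This part concerns only the recursion (6). Constants depend only on $\rho$ and $\delta$, except in Lemma 8. We say that the recursion *freezes* if $x_t$ converges to some $x_\infty$ with $\Pi'x_\infty\ne0$.

Write $\|x\|_t^2=\langle x,(\vartheta+R_t)^{-1}x\rangle/\gamma_t$. For $H\succ0$,

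$$\langle v,(yy^\top+H)^{-1}v\rangle=\min_{k\in\mathbb R}\big\{k^2+\langle v-ky,H^{-1}(v-ky)\rangle\big\}.\tag{14}$$

Apply this on $\operatorname{ran}\Pi$ and on $\operatorname{ran}\Pi^\perp$, and recall that $0\le h\le\tau/\delta$. Together with the optimality of $x_{t+1}$, it gives for $t\ge0$

$$\|x_{t+1}\|_{t+1}^2+\|x_{t+1}-x_t\|_{t+1}^2=\|x_t\|_{t+1}^2\le1,\tag{15}$$

$$\|v\|_{t+1}\le1\ \Longrightarrow\ v=\alpha x_t-\alpha'\Pi^\perp e_t+O(\sqrt{\gamma_t})\ \text{ with }\alpha,\alpha'=O(1).\tag{16}$$

**Lemma 5.** *There is $L\ge1$ such that the recursion freezes if $|e_t|\le1$ and $|\Pi'e_t|\ge L\sqrt{\gamma_t}$ for some $t\ge0$. If $\rho+\delta>1$, then either it freezes or $e_t\to0$.*

*Proof.* Apply (16) to $v=x_{s+1}-x_s$. Since $Pv=0$, the identity (11) for $x_s$ and (F1) give $\alpha x_\star+\alpha'\Pi e_s=O(\sqrt{\gamma_s})$. If $\Pi'e_s\ne0$, it follows that $|\alpha'|\le C\sqrt{\gamma_s}/|\Pi'e_s|$ and $|\alpha|\le C\sqrt{\gamma_s}|e_s|/|\Pi'e_s|$. Hence

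$$|v|\le C\sqrt{\gamma_s}\,(1+|e_s|)\frac{|e_s|}{|\Pi'e_s|},\qquad |\Pi'v|\le C\sqrt{\gamma_s}\,(1+|e_s|).$$

Since $\sum_{s\ge t}\sqrt{\gamma_s}\le C\sqrt{\gamma_t}$, for large $L$ induction gives $|e_s|\le2$ and $|\Pi'e_s|\ge|\Pi'e_t|/2$ for all $s\ge t$. The steps are then summable, so the recursion freezes.

If $\rho+\delta>1$, then $|e_s|\le C|\Pi'e_s|$ by (F3). So $|v|\le C\sqrt{\gamma_s}(1+|e_s|)$, and $x_s$ is bounded and converges. By (F3), its limit either equals $x_\star$ or has $\Pi'x_\infty\ne0$. ∎

We next measure the error on the scale $\sqrt{\gamma_t}$. Put $\beta=\tau^{-1/2}$ and

$$\zeta_t=e_t/\sqrt{\gamma_t},\qquad d_t=\Pi'\zeta_t,\qquad z_t=\Pi^\perp\zeta_t,\qquad \sigma_t=|e_t|+\sqrt{\gamma_t},$$
$$S_t=\Pi^\perp R_t,\qquad N_t=(\vartheta+S_t)^{-1},\qquad D_t=\tau(I+\delta R_t)^{-1},\qquad \chi_t=\|\Pi'h(R_t)\|.$$

Then $h(R_t)=R_tD_t$ and $\|D_t\|\le\tau$. By (F1), $\sigma_t^2$ is comparable to $\gamma_t(1+|z_t|^2)$. Also

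$$S_0=0,\qquad S_{t+1}=\frac{z_tz_t^\top}{\tau(1-\rho)}+h(S_t).\tag{17}$$

The Sherman–Morrison formula gives

$$|D_{t+1}\Pi x_t|\le C\gamma_t\quad\text{whenever }|e_t|\le\sqrt\rho/2.\tag{18}$$

Define the energy

$$\mathcal E_t=\langle z_t,N_tz_t\rangle-\frac{\beta-1}{\vartheta}|d_t|^2+\tau(1-\rho)\operatorname{tr}\phi(S_t),\qquad \phi(s)=\int_0^s\frac{\xi-h(\xi)}{(\vartheta+\xi)^2}\,d\xi .$$

**Lemma 6.** *There is $c_0\in(0,1)$ such that, if $|d_t|\le L$ and $\sigma_t\le c_0$, then $\sigma_{t+1}\le C\sigma_t$, $\chi_{t+1}\le\tau\chi_t+C\sqrt{\gamma_t}$, and*

$$\mathcal E_{t+1}+\langle z_{t+1}-z_t,N_{t+1}(z_{t+1}-z_t)\rangle\le\mathcal E_t+C(\sigma_t+\chi_t).\tag{19}$$

*Proof.* Applying (16) to $x_{t+1}$ gives $|d_{t+1}|\le C$ and $|z_{t+1}|\le C(1+|z_t|)$. This proves the first claim. The second follows from (18) and

$$\Pi'h(R_{t+1})=\frac{\Pi'x_t\,(D_{t+1}\Pi x_t)^\top}{\rho\gamma_{t+1}}+\Pi'h(R_t)D_{t+1}.$$

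For (19), consider the two feasible points $x=x_\star+\sqrt{\gamma_{t+1}}\,\zeta$ with $\zeta\in\{\zeta_t,\zeta_{t+1}\}$. Put $d=\Pi'\zeta$ and $z=\Pi^\perp\zeta$. Then $\|\Pi^\perp x\|_{t+1}^2=\langle z,N_{t+1}z\rangle$.

On $\operatorname{ran}\Pi$, the operator $h(R_t)$ is within $2\chi_t$ of $h_0u_0u_0^\top$ for some $h_0\in[0,\tau/\delta]$. By (14),

$$\|\Pi x\|_{t+1}^2=(1+O(\chi_t))\min_k\Big\{\rho k^2+\frac{\langle u_0,x-kx_t\rangle^2}{\gamma_{t+1}(\vartheta+h_0)}+\frac{|d-k\beta d_t|^2}{\vartheta}\Big\}.$$

The choice $k=\langle u_0,x\rangle/\langle u_0,x_t\rangle=1+O(\sigma_t)$ removes the middle term and shows that the minimum is bounded. The middle term then forces the minimizer to be $1+O(\sigma_t)$ as well. Hence

$$\|\Pi x\|_{t+1}^2=\rho+|d-\beta d_t|^2/\vartheta+O(\sigma_t+\chi_t).$$

Since $x_{t+1}$ is optimal, $\|x\|_{t+1}^2=\|x_{t+1}\|_{t+1}^2+\|x-x_{t+1}\|_{t+1}^2$ for every feasible $x$. Use this with $\zeta=\zeta_t$, together with the identity

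$$|d_{t+1}-\beta d_t|^2-(\beta-1)^2|d_t|^2=\beta|d_{t+1}-d_t|^2-(\beta-1)\big(|d_{t+1}|^2-|d_t|^2\big).$$

This reduces (19) to

$$\tau(1-\rho)\operatorname{tr}\big[\phi(S_{t+1})-\phi(S_t)\big]\le\langle z_t,(N_t-N_{t+1})z_t\rangle .$$

In the variable $-1/(\vartheta+s)$, the function $\phi$ is a difference of two convex functions, with derivatives $s$ and $h(s)$. Apply Klein's inequality to the first at $S_{t+1}$ and to the second at $S_t$. This gives

$$\operatorname{tr}\big[\phi(S_{t+1})-\phi(S_t)\big]\le\operatorname{tr}\big[(S_{t+1}-h(S_t))(N_t-N_{t+1})\big],$$

and (17) completes the proof. ∎

**Lemma 7.** *There is $\varepsilon_1>0$ with the following property. If the recursion does not freeze and $\sigma_{t_1}\le\varepsilon_1$ for some $t_1\ge0$, then $\zeta_t$ is bounded and $z_{t+1}-z_t\to0$.*

*Proof.* By (17), eigenvalue interlacing and $h(s)\le\min(\tau s,\tau/\delta)$, we have $\operatorname{tr}h(S_{t+1})\le\tau/\delta+\tau\operatorname{tr}h(S_t)$. So $\operatorname{tr}h(S_t)\le C$. Moreover $\max(0,\log(1+s)-C)\le\phi(s)\le\log(1+s)$. Bounding below by the top eigenvalue and above by $\log\det(I+S_{t+1})$ gives

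$$\operatorname{tr}\phi(S_{t+1})=\log(1+|z_t|^2)+O(1).$$

By Lemma 5, $|d_t|\le L$ whenever $\sigma_t\le1$. With (15), this shows that

$$\mathcal E_{t+1}=\tau(1-\rho)\log(1+|z_t|^2)+O(1)\quad\text{whenever }\sigma_{t+1}\le1.\tag{20}$$

Choose $c_1\le c_0$ so that $\sigma_t\le c_1$ implies $\sigma_{t+1}\le1$. Suppose that $\sum_{s=t_1}^t\sigma_s\le c_1$. Lemma 6 and $\chi_{t_1}\le\tau/\delta$ give $\sum_{s=t_1}^t\chi_s\le C$. Summing (19) and using (20), we obtain $1+|z_s|^2\le C(1+|z_{t_1}|^2)$ for $t_1\le s\le t$. Equivalently,

$$\sigma_s\le C\sigma_{t_1}\tau^{(s-t_1)/2}.$$

Together with $\sigma_{t+1}\le C\sigma_t$, this gives $\sum_{s=t_1}^{t+1}\sigma_s\le C\varepsilon_1\le c_1$ for small $\varepsilon_1$. By induction the bounds hold for all $t\ge t_1$.

Thus $\zeta_t$, $S_t$ and $\mathcal E_t$ are bounded, and the errors in (19) are summable. It follows that $\sum_t|z_{t+1}-z_t|^2<\infty$. ∎

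The next lemma rules out this behavior above the boundary. It continues the error polynomials analytically from the spectrum of $M$ to the point $1$, where (F4) fixes their value.

**Lemma 8.** *If $\mu_+>\sqrt\tau$, it is impossible that $\zeta_t$ is bounded and $z_{t+1}-z_t\to0$.*

*Proof.* Suppose both hold. Constants may now depend on the trajectory. Write $\zeta_t=y_t(M)q_0$ with polynomials $y_t$. By (F4),

$$y_t(1)=-\sqrt{\rho\tau/\gamma_t}.\tag{21}$$

*Step 1: a scalar recursion.* Let $\omega_t=(\vartheta+R_{t+1})^{-1}x_{t+1}$, so that $|\omega_t|\le\sqrt{\gamma_{t+1}}$ by (15). Put $\omega_{ts}=D_{s+1}\cdots D_t\,\omega_t$. Unrolling $R_{s+1}=[x_s]/\gamma_{s+1}+R_sD_s$ gives

$$R_{t+1}\omega_t=\sum_{s=-1}^t\big(a_{ts}\Pi x_s+b_{ts}\Pi^\perp x_s\big),\qquad a_{ts}=\frac{\langle\Pi x_s,\omega_{ts}\rangle}{\rho\gamma_{s+1}},\quad b_{ts}=\frac{\langle\Pi^\perp x_s,\omega_{ts}\rangle}{(1-\rho)\gamma_{s+1}}.$$

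Since $e_s\to0$, the bound in (18) holds for all $s$ after enlarging $C$. So $|a_{ts}|\le C\tau^{t-s}\sqrt{\gamma_t}$ for $s<t$. Also $a_{tt}=1+O(\sqrt{\gamma_t})$, because

$$a_{tt}\Pi x_t=\Pi x_{t+1}-(\vartheta+h(R_t))\Pi\omega_t .$$

For $s\ge0$ we have $Q\Pi x_s=Qx_\star+Me_s$ and $Q\Pi^\perp x_s=(I-M)e_s$. Fix a large $t_0$. For $t\ge t_0$, equation (8) becomes the polynomial identity

$$y_{t+1}(\mu)-\sum_{s=t_0}^t\big(\mu\,\tilde a_{ts}+(1-\mu)\tilde b_{ts}\big)y_s(\mu)=g_t(\mu).\tag{22}$$

A tilde denotes multiplication by $\sqrt{\gamma_s/\gamma_{t+1}}$. The polynomial $g_t$ collects the constant $\sqrt{\rho\tau/\gamma_{t+1}}\,(\sum_{s=t_0}^ta_{ts}-1)$ and the terms with $s<t_0$. By the estimates above, its degree and coefficients are bounded in $t$. These estimates also give

$$|\tilde a_{tt}-\beta|+\sum_{s=0}^{t-1}|\tilde a_{ts}|\to0.\tag{23}$$

*Step 2: the feedback is asymptotically nonnegative.* By definition,

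$$\tilde b_{ts}=\frac{\langle z_s,D_{s+1}\cdots D_tN_{t+1}z_{t+1}\rangle}{\tau(1-\rho)}=O(\tau^{t-s}).$$

The resolvent identity gives $\|h(S)-h(S')\|\le\tau\|S-S'\|$ for $S,S'\succeq0$. So for each $z$, the map $S\mapsto zz^\top/(\tau(1-\rho))+h(S)$ has a unique fixed point $S^*(z)\succeq0$. It is a multiple of $zz^\top$, and it is Lipschitz in $z$ on bounded sets. From (17) and $z_{t+1}-z_t\to0$ we get $\|S_t-S^*(z_t)\|\to0$. Put

$$\theta_t=\frac\tau{1+\delta\|S^*(z_t)\|}\in(0,\tau],\qquad \kappa_t=\frac{|z_t|^2}{\tau(1-\rho)(\vartheta+\|S^*(z_t)\|)}\in[0,C].$$

Then $\theta_{t+1}-\theta_t\to0$. For each fixed lag $t-s$ we also have $\tilde b_{ts}-\kappa_t\theta_{s+1}\cdots\theta_t\to0$. Dominated convergence yields

$$\sum_{s=0}^t\big|\tilde b_{ts}-\kappa_t\theta_{s+1}\cdots\theta_t\big|\to0.\tag{24}$$

*Step 3: invertibility.* Let $\mathcal Y$ be the Banach space of sequences $(y_t)_{t\ge t_0}$ with norm $\sup_t|y_t|/t$. The left side of (22) defines a bounded operator $\mathcal L_\mu$ on $\mathcal Y$ that is affine in $\mu$. Fix $\mu_0\in(\sqrt\tau,\mu_+)$. We claim that, for large $t_0$, $\mathcal L_\mu$ is invertible for every $\mu\in[\mu_0,1]$.

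Substitute $y_t=\hat y_t-\theta_t\hat y_{t-1}$, with $\hat y_{t_0-1}=0$. The map $y\mapsto\hat y$ is an isomorphism of $\mathcal Y$ of norm at most $1/\delta$, whose inverse has norm at most $2$. By (23) and (24), $\mathcal L_\mu$ becomes

$$\hat y\ \longmapsto\ \hat y_{t+1}-\big(\theta_{t+1}+\beta\mu+(1-\mu)\kappa_t\big)\hat y_t+\beta\mu\theta_t\hat y_{t-1},$$

plus an operator whose norm tends to zero as $t_0\to\infty$, uniformly in $\mu$. In the weighted norm, this tridiagonal operator is diagonally dominant with margin at least

$$(\beta\mu-1)(1-\theta_t)-|\theta_{t+1}-\theta_t|-1/t\ \ge\ (\beta\mu_0-1)\delta/2>0$$

once $t_0$ is large. Its inverse is therefore uniformly bounded, and the claim follows.

*Step 4: continuation.* The integrals $\int y_t^2\,d\nu=|\zeta_t|^2$ are bounded. Hence $\sum_ty_t(\mu)^2/t^2<\infty$, and so $(y_t(\mu))_t\in\mathcal Y$, for $\nu$-almost every $\mu$. For every such $\mu$ in $[\mu_0,1]$, equation (22) gives

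$$y_t(\mu)=\big(\mathcal L_\mu^{-1}g(\mu)\big)_t\qquad\text{for all }t\ge t_0 .$$

By (F2) there are infinitely many such $\mu$. Both sides are real analytic on a neighborhood of $[\mu_0,1]$, so they also agree at $\mu=1$. Thus $y_t(1)=O(t)$, which contradicts (21). ∎

*Proof of Theorem 1(a).* By (7), $\mu_+>\sqrt\tau$. If the recursion freezes, then $\lim|e_t|>0$. If it does not, Lemmas 7 and 8 give $\sigma_t>\varepsilon_1$ for all $t$, so $\liminf|e_t|\ge\varepsilon_1$. Since $e_t\ne0$ for every $t$ by (F4), in both cases $\inf_t|e_t|>0$. ∎

*Proof of Theorem 1(b).* Fix $\gamma\le1$ and let $j\to\infty$. By (F1), $R_0\to u_0u_0^\top/\gamma$. For this limiting value of $R_0$ we have $\chi_0=0$, and (8) gives

$$e_0=-\frac{\sqrt{\rho\tau}\,\vartheta\gamma}{\delta+\vartheta\gamma}\,q_0 .$$

By continuity, $|\zeta_0|+\chi_0\le C\sqrt\gamma$ for $j\ge j_0(\gamma)$. This bound holds on either side of the boundary.

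Now $\beta\mu_+<1$ by (7). Let $\kappa\le1$ be a small constant, and suppose $|\zeta_s|\le\kappa$ for all $s\le t$. Then $\sigma_s\le2\sqrt{\gamma_s}$, so for small $\gamma$ Lemma 6 gives $\mathcal E_{t+1}\le C\sqrt\gamma$. By (17), $\|S_{t+1}\|\le C\kappa^2$. Using $\phi\ge0$, (F3) and (F1),

$$\vartheta\,\mathcal E_{t+1}\ge(1-\beta\mu_+-C\kappa^2)\big(|d_{t+1}|^2+|z_{t+1}|^2\big)\ge c\,|\zeta_{t+1}|^2 .$$

For small $\gamma$ this forces $|\zeta_{t+1}|\le\kappa$. By induction, $|e_t|\le\kappa\sqrt{\gamma_t}$ for all $t$. ∎

### D. Proof of Theorems 2 and 3

First, the recursion freezes if $\varepsilon_0$ is small enough. Under condition 1 this follows from Lemma 5 and Theorem 1(a). Under condition 2 it follows from Lemmas 7 and 8. Under condition 3 we have $e_0=-\sqrt{\rho\tau}\,q_0$, and Lemma 5 applies at $t=0$.

Let $x_\infty$ be the limit. Take $\eta$ and $s_0$ from Lemma 4(b), with $s_0\le|x_\infty-x_\star|/4$. Fix a large $t$ with $|x_t-x_\infty|\le s_0$. For $s\ge t$ put

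$$g_s=2\gamma_t\Big(\frac{1+\tau}2\Big)^{s-t}.$$

We claim that, as long as $X_t,\dots,X_{s-1}$ lie within $s_0$ of $Jx_t$, there is a matrix $0\preceq K_s\prec I$ with

$$\Psi_s\preceq g_s(I-K_s)^{-1},\qquad \operatorname{tr}K_s\le L'm,\qquad Q(I-K_s)Q\succeq\eta'Q.\tag{25}$$

The constants $L'\ge1/\delta$ and $0<\eta'\le\delta\eta^2$ may depend on $t$, but not on $s$ or the dimensions.

For $s=t$, define $(I-K_t)^{-1}$ by raising to one all eigenvalues of $\Psi_t/g_t$ that are below one. By (12), $O(m)$ eigenvalues exceed one, and only $o(m)$ exceed a suitable constant. So (25) follows from Lemma 4(a) and (10).

Suppose (25) holds at $s$, and that $X_s$ lies within $s_0$ of $Jx_t$. Then $X_s$ is $\eta$-rigid. Monotonicity and Lemma 2 give

$$\mathcal T_c\mathcal G(\Psi_s)\preceq g_{s+1}(I-\tau K_s)^{-1}.$$

Lemmas 2 and 4 are uniform in $K$ and $X$, so one event of probability tending to one serves for all $s$. Define

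$$(I-K_{s+1})^{-1}=X_sX_s^\top/g_{s+1}+(I-\tau K_s)^{-1}\ \preceq\ X_sX_s^\top/g_{s+1}+I/\delta .$$

The first part of (25) then holds at $s+1$. The matrix $K_{s+1}-\tau K_s$ is positive semidefinite, with rank at most $m$ and norm at most one. Hence $\operatorname{tr}K_{s+1}\le\tau L'm+m\le L'm$. Rigidity and (10) give the third part. This proves the claim.

We now bound the step $Z=X_{s+1}-X_s\in\operatorname{ran}Q$. With $\Omega=\Psi_{s+1}+\Phi_{s+1}$, optimality of $X_{s+1}$ gives

$$\langle Z,\Omega^{-1}Z\rangle\le\langle X_s,\Omega^{-1}X_s\rangle\le\langle X_s,\Psi_{s+1}^{-1}X_s\rangle\le1.$$

We have shown that $\Psi_{s+1}\preceq X_sX_s^\top+(g_{s+1}/\delta)I$. When $\vartheta=2$, (13) gives $\Phi_{s+1}\preceq g_{s+1}I+E_{s+1}$ with $\operatorname{tr}E_{s+1}\le Cm^2/n$, since all iterates so far are bounded. At most $\eta m$ eigenvalues of $E_{s+1}$ exceed $Cm/(\eta n)$. So (10) applies in both versions and yields

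$$|X_{s+1}-X_s|\le C\sqrt{g_{s+1}}+C(\vartheta-1)\sqrt{m/n},$$

with $C$ independent of $t$ and $s$. Summing, and using (12),

$$|X_{s+1}-Jx_t|\le o(1)+C\sqrt{\gamma_t}+C(\vartheta-1)(s+1-t)\sqrt{m/n}.\tag{26}$$

Choose $t$ so that $C\sqrt{\gamma_t}\le s_0/3$. The induction then continues for all $s$ when $\vartheta=1$, and for all $s\le c\sqrt{n/m}$ when $\vartheta=2$. Throughout that range,

$$|X_s-X_\star|\ge\tfrac12|x_\infty-x_\star|-o(1).$$

The finitely many iterates before time $t$ are covered by Lemma 1 and (F4). This proves Theorem 3 and the error bound of Theorem 2.

When $\vartheta=1$ the steps are summable, so $X_s$ converges to some $X_\infty$. By (26), $|X_\infty-Jx_t|\le C\sqrt{\gamma_t}+o(1)$. All singular values of $Jx_t$ are at least $\eta$. Hence at most $(C\gamma_t+o(1))m$ singular values of $X_\infty$ lie below $\eta/2$. Since $t$ can be arbitrarily large, this number is $o(m)$. ∎
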